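# Bottlenecks and Hidden Reversals: Limits of Causal Identification from Robust Agents in Mediated Tasks

Claude

*Autonomous unpublished manuscript*

## 1 IDENTIFICATION WHEN THE UTILITY DEPENDS ONLY ON OUTCOMES

### 1.1 Setup and Assumptions

We ask how much of a causal model can be recovered from an agent that is optimal under all shifts, when its decisions pay off only through what they cause. Richens and Everitt [10] recover almost every unmediated model under *domain dependence*, the requirement that the optimal policy depend on the environment. Ceriscioli and Mohan [4, 5] extend this to mediated tasks with their algorithm LearnCID, given the children of the decision $D$ and their conditional probability tables (CPTs). Their proof places two conditions on the utility $U$ (Assumptions 8 and 9 of [5]):

- **(DE)** There is a direct edge $D\to U$.
- **(ND)** There is no dominant decision: no $d$ maximizes $U(d,x)$ for every $x$.

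They show that under mediation (ND) is strictly stronger than domain dependence. It excludes two common kinds of task. If only outcomes are rewarded, both conditions fail. If one action is cheapest and all benefits are indirect, (ND) fails.

We determine how far their theorem extends to these tasks. Throughout, variables are finite, and the utility, the children of $D$ and their CPTs are known.

1. Suppose (DE) fails and every chance variable has at least three values. Outside a null set, we characterize exactly which models have the same optimal policies. The graph is identified. An unknown CPT is identified if and only if some directed path from $D$ to $U$ avoids its node (Theorem 1). The entries of the other unknown CPTs admit no nontrivial bounds (Corollary 2).
2. Three values are necessary. On a binary chain without (DE), all the optimal policies together reveal one bit of the model, and nothing about the order of the inner variables (Theorem 3).
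3. With (DE), almost every model is identified if and only if some shift changes the optimal decision (Theorem 4). Without (ND), however, identification can take exponentially many queries, even on a known path and with a utility margin independent of its length. For a binary decision and $n$ variables with $m$ values, exhaustive search finds a decision reversal in $m^{mn}$ queries. This exponent is asymptotically optimal for large $n$ as $m$ or the in-degree grows (Theorem 5 and Corollary 6).

The negative results in [5] concern unknown children of $D$. Ours hold even when those children are known. Bellot et al. [2] bound what behaviour in a few domains implies about other domains, and Nayebi [8] shows that fair bets need not reveal predictive probabilities. Our learner has access to every mixture of local interventions. We do not classify models without (DE) that contain binary variables.

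We write $Pa_X$, $Ch_X$ and $Anc_X$ for the parents, children and proper ancestors of $X$. Its values form a finite set $\mathrm{Im}(X)=\{0,1,\dots\}$ of size at least two.

**Definition 1 (Causal influence diagram [6]).** A *CID* $M$ consists of a directed acyclic graph $G$ on a decision $D$, a utility sink $U$ and chance nodes $C$, a CPT for each chance node, and a real function $U$ of $Pa_U$. We write $p_Y(x)$ for the row vector $P(Y=\cdot\mid pa_Y)$, with the parent values read from the assignment $x$.

**Definition 2 (Local interventions and mixtures [10]).** A *local intervention* is a tuple $f=(f_Y)_{Y\in C}$ of maps $f_Y:\mathrm{Im}(Y)\to\mathrm{Im}(Y)$. Each $Y$ is drawn from its CPT and then replaced by $f_Y(Y)$. A *shift* $\sigma$ is a probability distribution over such tuples, and $\Sigma$ is the simplex of all shifts.

**Definition 3 (Policy oracle [5, 10]).** An *optimal policy oracle* takes a shift and a set $O\subseteq Pa_D$ of unmasked inputs, and returns an optimal policy $\pi(d\mid o)$. Two CIDs are *indistinguishable* if they have an optimal policy oracle in common.

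For an assignment $o$ of $O$ and decisions $d,e$, let

$$V^o_d(\sigma)=\mathbb E[\,U\cdot\mathbf 1\{O=o\}\mid do(d);\sigma\,],\qquad H^o_{de}=V^o_d-V^o_e. \tag{1}$$

These functions are affine on $\Sigma$. A policy is optimal exactly when each $\pi(\cdot\mid o)$ is supported on maximizers of $V_d^o(\sigma)$. We omit $o$ when $O=\emptyset$. Primes refer to a second model $M'$.

**Definition 4 (Responsiveness).** $M$ is *responsive* if no decision maximizes $V_d(\sigma)$ for every $\sigma\in\Sigma$.

This is close to the reading of domain dependence used for unmediated tasks in [7]. The next three assumptions hold throughout the paper.

**Assumption 1.** The nodes, their values, the utility function, $Pa_U$, $Pa_D$, $Ch_D$, and the parents and CPTs of the chance children of $D$ are known.

Any two models that we compare share these data. In our negative results they also share all edges within the Markov blanket of $D$, as [5] requires.

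**Assumption 2.** There are no latent confounders, and every CPT depends on each of its parents.

The second part follows from faithfulness. It ensures that equal CPTs have equal parent sets.

**Assumption 3.** $D$ and all chance nodes are ancestors of $U$.

The last assumption is used only where it is named.

**Assumption 4.** $D\notin Pa_U$, and every chance node has at least three values.

Let $N$ be the set of chance nodes that are not descendants of $D$, and let $x_N$ denote the coordinates of an assignment $x$ that lie in $N$. Let $R$ be the set of chance nodes with a directed path to $U$ that avoids $D$. The remaining chance nodes are *sensors*. They are ancestors of $D$, so they lie in $N$, and their chance children are sensors too.

**Definition 5 (Bottleneck).** A chance node is a *bottleneck* if it lies on every directed path from $D$ to $U$. It is a *hidden bottleneck* if, in addition, it is not a child of $D$.

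"Almost all" refers to Lebesgue measure on the CPT parameters and utility values of each graph.

### 1.2 Proof

The first two lemmas adapt the critical mixtures and two-valued interventions of [10]. The difference is that the oracle now gives utility differences only up to an unknown scale.

**Lemma 1.** *Let $M,M'$ be indistinguishable, and fix $o$. Suppose the functions $V^o_d$ are pairwise distinct, so are the $V'^o_d$, and no $V^o_d$ is maximal on all of $\Sigma$. Then $H'^o_{de}=cH^o_{de}$ for some $d\ne e$ and $c>0$.*

*Proof.* Let $Q_d\subseteq\Sigma$ be the polytope on which $V^o_d$ is maximal, and define $Q'_d$ likewise. The points without ties in either model are dense in $\Sigma$, and at these points the two maximizers agree. Hence the full-dimensional $Q_d$ cover $\Sigma$, and each of them lies in $Q'_d$.

Take a full-dimensional $Q_d$. Since $Q_d\ne\Sigma$, it has a facet that is not contained in the boundary of $\Sigma$. The other full-dimensional cells cover this facet, so one of them, $Q_e$, meets $Q_d$ in a set of codimension one. The nonzero affine functions $H^o_{de}$ and $H'^o_{de}$ both vanish on that set, so they are proportional. Both are positive at a tie-free point of $Q_d$. □

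**Lemma 2.** *Suppose $H'^o_{de}=cH^o_{de}$ with $c>0$, and let $Y\notin Ch_D$. Let $\tau$ be a local intervention on $C\setminus\{Y\}$ that fixes $Pa_Y\cup Pa'_Y$ to $z$. If $h_y=H^o_{de}(do(Y=y),\tau)$ satisfies $h_0\neq h_1$, then $p_Y(z)=p'_Y(z)$.*

*Proof.* Let $f_Y$ send a value $y^*$ to $1$ and all other values to $0$. Then

$$P(y^*\mid z)=\frac{H^o_{de}(f_Y,\tau)-h_0}{h_1-h_0}.$$

The same formula holds in $M'$, and $c$ cancels. □

To treat descendants of $D$, we use the multilinearity of expectations in the local maps, as in the theory of classical processes [1]. In the following notation we delete the sensors and the edges into $D$, which does not affect $V_d$.

A *channel* at $Y$ is a real square matrix $K_Y$, indexed by $\mathrm{Im}(Y)$, whose rows sum to one. Negative entries are allowed. A map $f_Y$ is the 0–1 channel with $K_Y(y,f_Y(y))=1$. For a local intervention,

$$V_d=\sum_{x:\,x_D=d}U(x)\prod_{Y\in R}\big(p_Y(x)K_Y\big)(x_Y). \tag{2}$$

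We use (2) to define $V_d$ for arbitrary channels. It is affine in each $K_Y$, and every channel is an affine combination of maps. So an identity $H'_{de}=cH_{de}$ on $\Sigma$ extends to all channels.

A set $A\subseteq R\cup\{D\}$ is *initial* if it contains $D$ and the parents of all its members. For an assignment $x$ of $A$ and channels $\tau$ on $R\setminus A$, let $F_A(x;\tau)$ be the sum (2) with $A$ fixed at $x$ and the factors of $A$ omitted. If $Y\in R\setminus A$ and $Pa_Y\subseteq A$, write $A+Y=A\cup\{Y\}$. Then

$$F_A(x;K_Y,\tau)=\sum_y\big(p_Y(x)K_Y\big)(y)\,F_{A+Y}(x,y;\tau). \tag{3}$$

Under Assumption 4, put

$$\varphi_j(x;\tau)=F_{A+Y}(x,j;\tau)-F_{A+Y}(x,0;\tau),\qquad j=1,2.$$

We omit $\tau$ when it consists of identity channels. We will use the following fact several times.

> **(B)** If $Y$ is a bottleneck, then $F_{A+Y}(x,y;\tau)$ depends on $x$ only through $x_N$.

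Indeed, since rows sum to one, a node $Z\in A$ can matter only if it has a directed path to $U$ whose later nodes avoid $A+Y$. If $Z$ were $D$ or a descendant of $D$, we could prepend a path from $D$ inside $A$. This would give a path from $D$ to $U$ avoiding $Y$.

Given $d\ne e$, a pair $(x,\tilde x)$ of assignments of $A$ is *split* if $x_D=d$, $\tilde x_D=e$, and the two agree on $N\cap A$ and differ at every other node.

**Definition 6 (Regularity).** A CID satisfying Assumption 4 is *regular* if the following hold for all $d\ne e$.

- **(R1)** $U$ is injective on assignments of $Pa_U$, and $H_{de}(do(z))\neq0$ for every assignment $z$ of $N$.
- **(R2)** For every directed path $Y_0\to\dots\to Y_k$ of sensors and every assignment $z$ of the rest of $N$, the probability $P(Y_k=1\mid do(Y_0=y,z))$ differs for $y=0$ and $y=1$.
- **(R3)** In each CPT, any two or three rows with distinct indices are linearly independent. Row differences belonging to different unordered pairs of indices are not parallel.
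- **(R4)** For every initial $A$, every $Y\in R\setminus A$ with $Pa_Y\subseteq A$, and every split pair, $\varphi_1(x)\ne0$. If $Y$ is not a bottleneck, then also $\varphi_1(x)\varphi_2(\tilde x)\ne\varphi_2(x)\varphi_1(\tilde x)$.

**Lemma 3.** *Almost all CIDs satisfy (R1) and (R2). Under Assumption 4, almost all CIDs are regular, and every regular CID is responsive.*

*Proof.* Each condition asks that finitely many polynomials in the parameters be nonzero. A nonzero polynomial vanishes only on a null set [9], so it suffices to find a witness for each polynomial separately. A witness may use deterministic CPTs that ignore some parents.

Injectivity of $U$ is clear, and so is (R3), because rows range over a simplex of dimension at least two. For the rest of (R1), copy $\mathbf 1\{D=d\}$ along a path into $U$. For (R2), copy a bit along the given path. For $\varphi_1\neq 0$, copy $\mathbf 1\{Y=1\}$ along a path $\rho$ from $Y$ to $U$. This path avoids $A$, since $A$ is initial.

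For the determinant in (R4), take a path from $D$ to $U$ that avoids $Y$, and let $Z$ be its last node in $A$. Then $x_Z\neq\tilde x_Z$. Follow this path from $Z$ until it first meets $\rho$, at a node $W\ne Y$, possibly $U$. The two paths enter $W$ through different parents. Let one carry $\mathbf 1\{Z=x_Z\}$ and the other the value $Y\in\{0,1,2\}$. Let $W$ be the indicator of

$$(Y=1\text{ and }Z=x_Z)\quad\text{or}\quad(Y=2\text{ and }Z\ne x_Z),$$

and copy it along the rest of $\rho$ into $U$. The determinant is then $1$.

Finally, suppose $d$ is optimal under every shift in a regular CID, and let $e\neq d$. Under the uniform mixture of all tuples, the chance variables are independent and uniform whatever the decision. As $D\notin Pa_U$, the nonnegative affine function $H_{de}$ vanishes at this interior point of $\Sigma$. It therefore vanishes identically, contradicting (R1). □

**Lemma 4.** *Let $M$ be responsive and satisfy (R1) and (R2). Let $M'$ be indistinguishable from $M$, with pairwise distinct $V'_d$ and the same sets $R$ and $N$. Then every sensor has the same CPT in both models.*

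*Proof.* We use induction on the length $k$ of a shortest path $Y=Y_0\to\dots\to Y_k\in Pa_D$ in $G$. The sensors $Y_1,\dots,Y_k$ have the same CPTs in both models, so the path also lies in $G'$. In both graphs, the parents of $Y$ therefore lie in $N$ and off the path.

Unmask only $Y_k$, and let $o$ be the observation $Y_k=1$. Imposing $do(Y_k=1)$ on a shift turns $V_d^o$ into $V_d$ in both models. Hence Lemma 1 applies and gives a pair $d,e$.

Let $\tau$ fix the nodes of $N$ off the path to an arbitrary $z$, and leave all other nodes untouched. Then

$$H^o_{de}(do(Y=y),\tau)=P(Y_k=1\mid do(Y=y,z))\;H_{de}(do(z)).$$

By (R1) and (R2), this differs for $y=0$ and $y=1$. Lemma 2 gives $p_Y(z)=p'_Y(z)$. □

We now introduce an invariant that does not depend on the unknown scale. Let $A$ be initial, let $(x,\tilde x)$ be split, and let $Y\in R\setminus A$. For $t\in\mathbb R^{\mathrm{Im}(Y)}$ and $j\in\{1,2\}$, let $K^j_t$ be the channel at $Y$ whose row $y$ is $t_y\delta_j+(1-t_y)\delta_0$. For fixed channels $\tau$ on the other nodes of $R\setminus A$, the function

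$$t\mapsto F_A(x;K^j_t,\tau)-F_A(\tilde x;K^j_t,\tau)$$

is affine. Let $L_Y(x,\tilde x)$ be the span of its gradients over all $j$ and $\tau$. Let $L^0_Y$ be the subspace of $L_Y$ consisting of vectors with coordinate sum zero.

| Case | Position of $Y$ | $L_Y(x,\tilde x)$ | $\dim L_Y$ | $\dim L^0_Y$ |
|---|---|---|---|---|
| (1) | $Pa_Y\subseteq A$, $Y\in N$ | $\mathrm{span}\{p_Y(x)\}$ | 1 | 0 |
| (2) | $Pa_Y\subseteq A$, $Y\notin N$, not a bottleneck | $\mathrm{span}\{p_Y(x),p_Y(\tilde x)\}$ | 2 | 1 |
| (3) | $Pa_Y\subseteq A$, bottleneck | $\mathrm{span}\{p_Y(x)-p_Y(\tilde x)\}$ | 1 | 1 |
| (4) | $Pa_Y\not\subseteq A$ | | $\ge2$ | $\ge 2$ |

*Table 1: The two dimensions determine the position of $Y$ relative to $A$.*

**Lemma 5.** *In a regular CID, $L_Y(x,\tilde x)$ is as in Table 1.*

*Proof.* If $Pa_Y\subseteq A$, then by (3) the gradients are

$$\varphi_j(x;\tau)\,p_Y(x)-\varphi_j(\tilde x;\tau)\,p_Y(\tilde x). \tag{4}$$

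The two rows are equal if $Y\in N$. Otherwise their indices differ, and they are independent by (R3). If $Y$ is not a bottleneck, the determinant in (R4) shows that both rows lie in $L_Y$. This gives cases (1) and (2). If $Y$ is a bottleneck, the two coefficients in (4) are equal by (B), and $\varphi_1(x)\ne0$. This gives case (3).

For case (4), we first show that the two assignments can be steered separately. Let $W\in R\setminus A$ have its parents in $A$, and let $((x,a),(\tilde x,\tilde a))$ be split on $A+W$. We claim that some channel $K$ satisfies

$$p_W(x)K=\delta_a,\qquad p_W(\tilde x)K=\delta_{\tilde a}. \tag{5}$$

If $W\in N$, then $a=\tilde a$ and a constant map works. Otherwise the two rows are independent, so there is a vector $t$ with $p_W(x)\cdot t=1$ and $p_W(\tilde x)\cdot t=0$. Take row $v$ of $K$ to be $t_v\delta_a+(1-t_v)\delta_{\tilde a}$.

Applying (3) and (5) in topological order shows that

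$$L_Y(w,\tilde w)\subseteq L_Y(x,\tilde x)$$

for every split extension $(w,\tilde w)$ of $(x,\tilde x)$ to $A\cup Anc_Y$. The left side is given by cases (1)–(3).

Let $Z\in Pa_Y\setminus A$. If $Y$ is not a bottleneck, extensions with $w_Z=0,1,2$ put three independent rows into $L_Y(x,\tilde x)$. If $Y$ is a bottleneck, take one extension with $w_Z,\tilde w_Z\in\{0,1\}$ and another with $w_Z=2$. They give two row differences that are not parallel. Either way, $\dim L^0_Y\ge2$. □

**Theorem 1.** *Two regular CIDs $M,M'$ satisfying Assumptions 1–4 are indistinguishable if and only if all of the following hold.*

*(i) $G=G'$.*

*(ii) Every chance node other than a hidden bottleneck has the same CPT in both.*

*(iii) Each hidden bottleneck $B$ satisfies*

$$p'_B(x)=\lambda_B(x_N)\,p_B(x)+\nu_B(x_N), \tag{6}$$

*where the scalar $\lambda_B$ and the vector $\nu_B$ depend only on $Pa_B\cap N$, and $\prod_B\lambda_B(x_N)$ is a positive constant.*

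*Proof.* **Sufficiency.** Fix a tuple $f$. The law of the nodes in $N$ is the same in both models and under all decisions, and these nodes determine the observation. Condition on their values $z$, and change one hidden bottleneck $B$ at a time.

Apply (3) and (B) to the smallest initial set containing $N\cap R$ and $Pa_B$. The conditional expected utility under $d$ takes the form

$$\sum_b(\mu_dK_B)(b)\,g(b),\qquad \mu_d=\mathbb E[\,p_B\mid do(d,z);f\,],$$

where $g$ involves neither $d$ nor $p_B$. The change (6) multiplies $\mu_d-\mu_e$ by $\lambda_B(z)$. After all the changes, every $H^o_{de}$ has been multiplied by the positive constant $\prod_B\lambda_B$. The optimal policies are unchanged.

**Necessity.** Lemmas 1 and 3 give $d\neq e$ and $c>0$ with $H'_{de}=cH_{de}$. By Lemma 5 with $A=\{D\}$, the function $H_{de}$ depends on the channel at $Y$ exactly when $Y\in R$. Hence $R=R'$.

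We grow a set $A$, maintaining three properties:

- $A$ is initial in both graphs.
- $N\cap A=N'\cap A$.
- There is a nowhere zero function $\kappa$ such that, for all split pairs and all $\tau$,

$$F'_A(x;\tau)-F'_A(\tilde x;\tau)=\kappa(x_N)\big[F_A(x;\tau)-F_A(\tilde x;\tau)\big]. \tag{7}$$

We start with $A=\{D\}$ and $\kappa=c$. Choose $Y\in R\setminus A$ with $Pa_Y\subseteq A$. By (7), $L_Y=L'_Y$ for every split pair, so $Y$ falls in the same row of Table 1 in both models. The first two properties therefore hold for $A+Y$.

If $Y\in Ch_D$, then $p'_Y=p_Y$ by Assumption 1. Otherwise neither CPT depends on $D$, and it suffices to compare them at assignments $x$ with $x_D=d$. Each such $x$ belongs to a split pair.

- **[Case 1]** The probability vectors $p_Y(x)$ and $p'_Y(x)$ span the same line, so they are equal.

- **[Case 2]** Some chance parent $Z$ of $Y$ is a descendant of $D$. Since $Z$ has at least three values, there are split pairs $(x,\tilde x)$ and $(x,\hat x)$ with $\tilde x_Z\ne\hat x_Z$. By (R3), the planes $L_Y(x,\tilde x)$ and $L_Y(x,\hat x)$ meet in the line spanned by $p_Y(x)$. Both contain $p'_Y(x)$, so $p'_Y(x)=p_Y(x)$.

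- **[Case 3]** By (B) and (R4), $\varphi_1$ and $\varphi'_1$ are nowhere zero functions of $x_N$. Taking gradients in (7) gives

$$p'_Y(x)-p'_Y(\tilde x)=\lambda_Y(x_N)\big[p_Y(x)-p_Y(\tilde x)\big],\qquad\lambda_Y=\kappa\varphi_1/\varphi'_1\ne0. \tag{8}$$

  Any two assignments with decision $d$ and the same $x_N$ are split from a common $\tilde x$, again because there are at least three values. So $p'_Y-\lambda_Yp_Y$ depends only on $x_N$, which gives (6).

  Since $\lambda_Y\ne0$, the two CPTs have the same parents outside $N$. By (R3), a node of $N\cap A$ is a parent of $Y$ exactly when changing it in both $x$ and $\tilde x$ changes the line spanned by $p_Y(x)-p_Y(\tilde x)$. By (8), this test has the same answer in both models. Thus $Pa_Y=Pa'_Y$, and $\lambda_Y,\nu_Y$ depend only on $Pa_Y\cap N$.

It remains to prove (7) for a split pair $((x,y),(\tilde x,\tilde y))$ on $A+Y$. Insert at $Y$ the channel $K$ given by (5) for $M$. If $p'_Y=p_Y$, then (3) gives (7) with the same $\kappa$. If $Y$ is a hidden bottleneck, (8) gives

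$$\big(p'_Y(x)-p'_Y(\tilde x)\big)K=\lambda_Y(x_N)\,(\delta_y-\delta_{\tilde y}).$$

Then (3) and (B) for $M'$ give (7) with $\kappa/\lambda_Y$ in place of $\kappa$.

Eventually $A=R\cup\{D\}$, where $F_A=F'_A=U$. Some parent of $U$ is a descendant of $D$, so $U(x)\ne U(\tilde x)$ for split pairs by (R1). Hence the final $\kappa$ equals $1$, that is, $\prod_B\lambda_B=c$. Lemma 4 now handles the sensors. □

## 2 NON-IDENTIFIABILITY OF BOTTLENECKS AND BINARY VARIABLES

In [5], (DE) is introduced to simplify the proof. We now show that some condition of this kind is necessary, and that the loss at a hidden bottleneck is severe.

**Corollary 2 (of Theorem 1).** *Let $M$ be regular, let $B$ be a hidden bottleneck, and let $\mu$ be any distribution on $\mathrm{Im}(B)$. For every $\varepsilon>0$ there is a regular CID, indistinguishable from $M$, in which every row of the CPT of $B$ is within $\varepsilon$ of $\mu$.*

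*Proof.* Take $p'_B=\lambda p_B+(1-\lambda)\mu$ with $\lambda>0$ small. Each regularity polynomial is nonzero at $\lambda=1$, so it excludes only finitely many values of $\lambda$. □

For fixed $\lambda$ and $\mu$, this change is an invertible affine map of the parameters. Discarding a further null set therefore cannot restore identification. Under Assumptions 1–4, full identification for almost all CIDs holds exactly on the graphs without a hidden bottleneck.

With binary variables, both positive conclusions of Theorem 1 fail.

**Theorem 3.** *(a) Let $D,X_1,\dots,X_n$ be binary, with $n\ge 3$. Fix a nonconstant utility $U(X_n)$ and a CPT for $X_1$. Consider all chains*

$$D\to X_1\to X_{i_2}\to\dots\to X_{i_{n-1}}\to X_n\to U,$$

*over all $(n-2)!$ orders of the inner nodes and all CPTs satisfying Assumption 2. Each is responsive. They form exactly two indistinguishability classes, and each class contains a set of CPTs of positive measure for every order.*

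*(b) Consider $D\to X\to Y\to U$ with the additional edge $X\to U$, where $Y$ is binary. Although $Y$ is not a bottleneck, its CPT is unidentified for almost all parameters.*

*Proof.* (a) Write $P(X_i=1\mid \text{parent}=v)=a_i+b_iv$, where $b_i\ne0$. For a map $g$ on $\{0,1\}$, let $s(g)=g(1)-g(0)$. The CPT of $X_i$ multiplies the difference between the means under the two decisions by $b_i$. The intervention then multiplies it by $s(f_{X_i})$. Hence

$$H_{10}(\sigma)=\big(U(1)-U(0)\big)\prod_{i=1}^nb_i\;\cdot\;\mathbb E_{f\sim\sigma}\prod_{i=1}^ns(f_{X_i}). \tag{9}$$

The last factor takes both signs and does not depend on the model. So the optimal policies determine, and are determined by, the sign of $\prod_{i\ge2}b_i$.

(b) Almost surely the CPT of $Y$ is positive and $u(x)=U(x,1)-U(x,0)$ is nowhere zero. For small $t$, add $t/u(x)$ to $P(Y=1\mid x)$. Under a tuple $f$, this adds $t\,s(f_Y)$ to the expected utility, whatever the values of $X$ and $D$. Every $H_{de}$ is unchanged. □

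In (a), an agent that stores one bit and evaluates parities is exactly optimal under every shift, in arbitrarily large environments.

## 3 THE COST OF DOMAIN DEPENDENCE WITH A DIRECT EDGE

We now keep (DE) and ask whether (ND) can be weakened to the following condition.

**Definition 7 (Domain dependence [10]).** A CID is *domain dependent* if there are two choices of CPTs compatible with its graph that have no optimal policy in common.

This is a property of $G$ and $U$ alone. For example, take the binary chain $D\to X_1\to X_2\to U$ with $U=X_2-D/4$, so that acting has a cost. In the notation of (9),

$$H_{10}(f)=b_1b_2\,s(f_{X_1})\,s(f_{X_2})-1/4.$$

The task is domain dependent, and (ND) fails. It is responsive if $|b_1b_2|>1/4$. If $|b_1b_2|<1/4$, the oracle always answers $0$. Both situations persist under small changes of all parameters, so domain dependence cannot replace (ND). The exact replacement is responsiveness.

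**Theorem 4.** *For almost all CIDs $M$ satisfying Assumptions 1–3 and (DE), the following hold. Binary variables are allowed.*

*(a) If $M$ is responsive, every CID indistinguishable from $M$ equals $M$.*

*(b) Otherwise, one constant policy is optimal under all shifts in all CIDs on $G$ near $M$. In particular, no entry of an unknown CPT is identified.*

*Proof.* We require (R1), (R2), and two further conditions for all $d\ne e$:

- $H_{de}(f)\ne0$ for every tuple $f$.
- For every directed path $Y_0\to\dots\to Y_k\in Pa_U$ of chance nodes and every assignment $z$ of the other chance nodes, $H_{de}(do(Y_0=y,z))$ differs for $y=0$ and $y=1$.

As in Lemma 3, these hold almost everywhere. A witness for the first is $U=\mathbf 1\{D=d\}$. A witness for the second copies a bit along the path and has $U=\mathbf 1\{D=d,\,Y_k=1\}$.

(a) Let $M'$ be indistinguishable from $M$. Fixing all chance nodes and using (R1) shows that the $V_d$ are pairwise distinct, as are the $V'_d$. Lemma 1 gives $H'_{de}=cH_{de}$.

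We show $p_Y=p'_Y$ for $Y\in R$ by induction on the length of a shortest path $Y=Y_0\to\dots\to Y_k\in Pa_U$ of chance nodes. Children of $D$ are covered by Assumption 1. For any other $Y$, the induction hypothesis puts the path in $G'$, so no $Y_i$ is a parent of $Y$ in either graph. Fix all chance nodes off the path to arbitrary values and apply Lemma 2.

It follows that $R=R'$ and $N=N'$. Lemma 4 handles the sensors.

(b) Some $d$ satisfies $H_{de}(f)>0$ for all $e\ne d$ and all tuples $f$. These finitely many inequalities persist near $M$. Conditioning on $N$ writes each $H^o_{de}(f)$ as a nonnegative combination of values of $H_{de}$ at tuples that fix $N$. So $d$ is also optimal after every observation. □

Theorem 4 suggests that (ND) can be dropped for responsive tasks. But (ND) also tells the learner *which* shifts change the decision, since they can be read from $U$. Without it, these shifts can be very hard to find.

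Our construction combines the combination-lock idea from reinforcement learning [11] with the quadratic scoring rule [3]. The scoring rule forces the learner to guess a whole map at each stage, and not just one value. Below, $S(m,r)$ is the number of partitions of $[m]=\{1,\dots,m\}$ into $r$ nonempty blocks.

**Theorem 5.** *Let $m\ge r\ge2$ and $\Delta,\ell\ge1$, and put*

$$n=1+\ell\Delta,\qquad T=\Big[\tbinom mr\,S(m,r)\,m^{r(\Delta-1)}\Big]^{\ell},\qquad\gamma=\frac1{2r(r+1)^2m^2}.$$

*There is a graph satisfying (DE), with a binary decision and $n$ chance nodes, each with $m$ values and at most $\Delta$ parents. On it there is a set $\mathcal M$ of CIDs of positive measure with the following properties.*

*(a) Every $M\in\mathcal M$ has $|U|\le1$, a local intervention with $H_{10}>\gamma/2$, and one with $H_{10}<-\gamma/2$. In particular, almost every member is identified by its oracle.*

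*(b) Let an adaptive randomized algorithm know the graph and the data of Assumption 1, and make at most $q$ oracle queries. Suppose that for almost every $M\in\mathcal M$, with probability at least $2/3$, it outputs either a shift under which decision $1$ is optimal, or all CPT entries to within $1/(4m)$. Then $q\ge 2T/3-1$.*

*Proof.* **Graph and utility.** All chance nodes take values in $[m]$, and $D$ has no parents. Take the path

$$D\to Y_0\to Y_1\to\dots\to Y_\ell\to U$$

and the edge $D\to U$. For $1\le t\le\ell$ and $1\le i<\Delta$, add a node $Z_{t,i}$ with edges $Y_{t-1}\to Z_{t,i}\to Y_t$.

Let $\theta_j=j/(r+1)$ for $j\le r$, and $\theta_j=0$ for $j>r$. For $j\in[r]$, set

$$P(Y_0=j\mid D=1)=2\theta_j/r,\qquad P(Y_0=j\mid D=0)=2(1-\theta_j)/r.$$

With $b=\gamma+\frac2r\sum_{j\le r}\theta_j(1-\theta_j)$, define

$$U(0,y)=\theta_y^2,\qquad U(1,y)=b-(1-\theta_y)^2.$$

Since $0<b<1$, we have $|U|<1$.

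Call the value of $Y_0$ before intervention the *class*. Fix a tuple $f$, and let $P_j,\mathbb E_j$ denote conditioning on class $j$. These do not depend on $D$. Let $W$ be the value of $Y_\ell$ after intervention. The identity

$$\theta(1-v)^2+(1-\theta)v^2=\theta(1-\theta)+(v-\theta)^2$$

gives

$$H_{10}(f)=\gamma-\frac2r\sum_{j=1}^r\mathbb E_j(\theta_W-\theta_j)^2. \tag{10}$$

**Secrets.** A *secret* specifies the following for each stage $t=1,\dots,\ell$:

- a set $I_t=\{a_{t,1}<\dots<a_{t,r}\}\subseteq[m]$;
- a partition of $[m]$ into nonempty blocks $B_{t,1},\dots,B_{t,r}$, ordered by their least elements;
- maps $g_{t,i}:I_t\to[m]$ for $1\le i<\Delta$.

There are $T$ secrets. In the model of a secret, each $Z_{t,i}$ copies $Y_{t-1}$. The node $Y_t$ is uniform on $B_{t,j}$ if $Y_{t-1}=a_{t,j}$ and $Z_{t,i}=g_{t,i}(a_{t,j})$ for all $i$. In every other row it is uniform on $[m]$.

Call $f$ a *key* if $W$ equals the class with probability one. Keys exist. Send class $j$ to $a_{1,j}$, send $B_{t,j}$ to $a_{t+1,j}$ for $t<\ell$, send $B_{\ell,j}$ to $j$, and let $f_{Z_{t,i}}$ extend $g_{t,i}$.

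We claim that a tuple is a key for at most one secret, and that every non-key satisfies

$$\sum_{j=1}^rP_j(W\ne j)\ge 1/m^2. \tag{11}$$

Consider the $r$ class-conditional laws of $Y_t$ before intervention. Say that stage $t$ is *intact* if they are the uniform laws on $B_{t,1},\dots,B_{t,r}$ in some order. Stage $0$ is intact, with $B_{0,j}=\{j\}$.

Suppose stage $t-1$ is intact. The value of $Y_{t-1}$ determines which row of the CPT of $Y_t$ is used. So each law at stage $t$ is a mixture of rows with nonzero weights at least $1/m$. Its nonzero probabilities are at least $1/m^2$, and its support is a union of blocks. There are two possibilities.

- Two classes $j\neq k$ share a support point. Given that point, the law of $W$ does not depend on the class, and $W$ cannot equal both $j$ and $k$. Hence $P_j(W\ne j)+P_k(W\ne k)\ge1/m^2$, and (11) holds.
- The $r$ supports are disjoint. Then each is a single block, and since $r\ge 2$, no row that is uniform on $[m]$ is used. So stage $t$ is intact. Moreover, $f_{Y_{t-1}}$ is constant on each block of stage $t-1$ and maps these blocks bijectively onto $I_t$, and each $f_{Z_{t,i}}$ agrees with $g_{t,i}$ on $I_t$.

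If every stage is intact, the sum in (11) is either $0$ or at least $1/m$. This proves (11).

For a key, every stage is intact, and the secret can be read from $f$. We have $I_1=f_{Y_0}([r])$ and $I_t=f_{Y_{t-1}}([m])$ for $t\ge2$. The blocks of stage $t\ge1$ are the nonempty fibres of $f_{Y_t}$, and $g_{t,i}$ is the restriction of $f_{Z_{t,i}}$ to $I_t$. This proves the claim.

If $W\ne j$, then $|\theta_W-\theta_j|\ge1/(r+1)$. So (10) and (11) give $H_{10}=\gamma$ on keys and $H_{10}\le-3\gamma$ on all other tuples.

**Positive measure.** Choose $0<\eta<1/(4m)$ so small that, for every secret, changing each parameter by less than $\eta$ keeps $|U|\le 1$ and changes each $H_{10}(f)$ by less than $\gamma/2$. Let $\mathcal M$ be the union of these $T$ neighbourhoods, omitting the null set where Assumption 2 fails. In each neighbourhood,

$$\gamma/2<H_{10}<3\gamma/2\ \text{ on keys of its secret},\qquad H_{10}<-5\gamma/2\ \text{ on other tuples}.$$

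This proves (a). It also shows that decision $1$ can be optimal under $\sigma$ only if $\sigma$ puts more than half its weight on keys. For a given $\sigma$, this happens for at most one secret.

The CPTs of two different secrets have a row in which their supports differ, and hence an entry in which they differ by at least $1/m$. So a list of estimates is accurate to within $1/(4m)$ in the neighbourhood of at most one secret.

**Queries.** Draw the secret uniformly, and then draw $M$ uniformly from its neighbourhood. The utility and the CPT of $Y_0$ are independent of the secret. Condition on them and on the algorithm's random bits.

Run the algorithm for at most $q$ queries, answering $0$ every time. For all but at most $q$ secrets, these are the true answers. The resulting output is correct for at most one secret. The overall success probability is therefore at most $(q+1)/T$, which proves (b). □

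**Corollary 6.** *Consider responsive CIDs with (DE), a binary decision and $n$ chance nodes with $m$ values each. With $m^{mn}$ queries one can find, for each decision, a shift under which it is optimal. Even with the graph known, this task, and that of estimating the CPTs to within $1/(4m)$, need in the worst case:*

- *$\Omega(9^{n})$ queries on a path with $m=3$;*
- *$m^{(1-o(1))m(n-1)}$ queries on a path with $n\ge2$, as $m\to\infty$;*
- *$\Omega\big(m^{(1-1/\Delta)m(n-1)}\big)$ queries at in-degree $\Delta\ge2$, for every $m\ge2$ and $n=1+\ell\Delta$ with $\ell\ge1$.*

*Proof.* In a responsive CID, $H_{10}$ takes both signs on the vertices of $\Sigma$. Querying all $m^{mn}$ vertices gives the upper bound.

The lower bounds follow from Theorem 5. For the first, take $\Delta=1$ and $r=2$. For the second, take $\Delta=1$ and $r=\lceil m/\ln m\rceil$, and use $S(m,r)\ge r^{m-r}$. For the third, take $r=m$. □

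Thus, given (DE), condition (ND) is not needed to identify almost every responsive model. Without it, the worst-case search for the first decision reversal is close to exhaustive.
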